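# A Short Proof of Anytime Validity for LLM Leaderboards via Tangent Products and Evidence Deficits

Claude

*Autonomous unpublished manuscript*

## Abstract

The BB-EDGE procedure of Gao et al. (2026) turns repeated benchmark runs into a directed graph of certified comparisons between large language models (LLMs). Their main theorem shows that its evidence processes are supermartingales under the null, and that a false edge ever appears with probability at most $\alpha$. In this paper, we prove the full theorem in about a page, using only calculus and basic properties of conditional expectation. One integral bounds the evidence by a polynomial that is affine in each block, so its expectation is obtained by substituting the block means. A change of variables then reduces the multiplicity correction to $d\le\max(d,0)$ and repeated monitoring to a monotone sequence. The same proof allows negatively dependent blocks and validates a variant that certifies every edge BB-EDGE does.

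## 1 Introduction

LLM leaderboards are built from noisy scores and are consulted again after each new run. A guarantee for such a leaderboard has to cover every pair of models and every consultation at once. Theorem 1 of Gao et al. (2026) gives such a guarantee for a fixed benchmark, allowing unequal item means and arbitrary dependence inside prespecified blocks.

Their proof has several layers. A scalar inequality is proved in two sign cases and recentered into a conditional empirical-Bernstein lemma. The evidence is then split into a drift and centered block factors. A counting argument handles the $e$-Holm cutoff, and a stopping argument handles time. Most of these layers can be replaced by citations, but their work then reappears in the cited proofs.

In this paper, we shorten the argument itself by working with two objects. The *tangent product* is a polynomial that bounds the evidence from a whole replicate before any expectation is taken. The *deficit* $1-\alpha E$ measures how far the evidence $E$ falls short of $1/\alpha$. The outer plan of building supermartingales and averaging over the true nulls remains that of Gao et al.

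We make two contributions:

1. We prove their theorem at full strength, with no sign cases, power series, blockwise concentration lemma, closure principle, or stopping time. No earlier result is used as a black box.
2. We show that the proof needs only an upper bound on mixed moments of the blocks, and that it also validates a larger evidence process.

## 2 Related Work

**Empirical-Bernstein Inequalities.** The lower bound in (9) below is due to Fan et al. (2015, proof of Lemma 4.1). We obtain it from the elementary integral remainder of the logarithm. Howard et al. (2021, Appendix A.8) applied it to a prediction residual and finished with $1+z\le\exp z$. Their argument is the closest precursor of our tangent product, and it underlies later bounds of Waudby-Smith and Ramdas (2024) and Chugg and Ramdas (2025). Products of affine factors are also familiar from testing by betting (Waudby-Smith and Ramdas, 2024). Their use under negative dependence follows Panconesi and Srinivasan (1997) and Chi et al. (2022).

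**Anytime-Valid Multiple Testing.** Vovk and Wang (2021) studied closed testing with averaged $e$-values. Hartog and Lei (2025) derived the cutoff (4) for this test in their Theorem 4.2. Their Theorem 2.5 gives validity over time through the inequality of Ville (1939). Khosravi and Huo (2026) apply related ideas to leaderboards under a different sampling model. Our Step 3 is a direct form of the one implication needed from Hartog and Lei, combined with the classical first-entrance idea behind Ville's inequality.

## 3 Statistical Framework

We use the setting of Gao et al. (2026). The benchmark $\mathcal B$ and the protocol $\pi$ are held fixed, and all probabilities and expectations are conditional on them.

**Sequential Evaluation.** There are $L$ models, $N$ items, and $R\le\infty$ replicates. In replicate $r$, model $\ell$ receives a score $S^{(\ell)}_{i,r}\in[0,1]$ on item $i$. The panel $Z_r$ is the array of all scores from that replicate. Write $\mathcal Q$ for the design information available beforehand, and put

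$$
\mathcal F_r=\sigma(\mathcal Q,Z_1,\ldots,Z_r),\qquad
\theta_\ell=\mathbb E\Big[\frac1N\sum_{i=1}^N S^{(\ell)}_{i,1}\Big].
$$

**Certified Edges.** A direction $e=(a\to b)$ is an ordered pair of distinct models, with gap $\Delta_e=\theta_a-\theta_b$. Fix a margin $\tau\in[0,1)$ and a level $\alpha\in(0,1)$. Reporting $e$ as an edge asserts that $\Delta_e>\tau$, so $e$ is a *true null* if $\Delta_e\le\tau$. Let $\mathcal H$ be the family of tested directions, for example all of them, and let $\mathcal N_0$ be the set of true nulls in $\mathcal H$.

## 4 Methodology

We first recall BB-EDGE and then define the two objects used in the proof.

**Block Observations.** The items are divided into nonempty blocks $C_1,\ldots,C_M$, with weights $w_m=|C_m|/N$ and largest weight $w_\star$. For $e=(a\to b)$, set

$$
Y_{e,m,r}=\frac1{|C_m|}\sum_{i\in C_m}\frac{1+S^{(a)}_{i,r}-S^{(b)}_{i,r}}2,\qquad \mu_0=\frac{1+\tau}2 .
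$$

Whatever the partition,

$$
\sum_m w_m(Y_{e,m,r}-\mu_0)=\frac1{2N}\sum_{i=1}^N\big(S^{(a)}_{i,r}-S^{(b)}_{i,r}\big)-\frac\tau2. \tag{1}
$$

**Block-Factorized $e$-Process.** Take stakes $\lambda_1,\ldots,\lambda_G\in[0,1)$, mixture weights $\rho_g\ge0$ with sum one, and predictions $\widehat Y_{e,m,r}$. Let $\lambda_{g,m}=\lambda_gw_m/w_\star$ and $\psi_E(u)=-u-\log(1-u)$. The evidence for direction $e$ is defined by

$$
F_{e,r}(\lambda_g)=\prod_{m}\exp\Big\{\lambda_{g,m}(Y_{e,m,r}-\mu_0)-\psi_E(\lambda_{g,m})(Y_{e,m,r}-\widehat Y_{e,m,r})^2\Big\}, \tag{2}
$$

$$
E_{e,r}=\sum_{g=1}^G\rho_g\prod_{s=1}^rF_{e,s}(\lambda_g),\qquad E_{e,0}=1. \tag{3}
$$

**Confidence Graph.** Write $z^+=\max(z,0)$. After replicate $r$, direct $e$-Holm reports the edges

$$
\mathcal E_r=\Big\{e\in\mathcal H:\ E_{e,r}\ge\frac1\alpha+\sum_{f\in\mathcal H}\Big(\frac1\alpha-E_{f,r}\Big)^+\Big\}. \tag{4}
$$

**Tangent Products and Deficits.** Replace each function $y_m\mapsto\exp\{\lambda_{g,m}(y_m-\mu_0)\}$ by its tangent line at the prediction. Multiplying these lines gives the tangent product

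$$
P_{e,r,g}(y)=\prod_m\exp\{\lambda_{g,m}(\widehat Y_{e,m,r}-\mu_0)\}\,\big[1+\lambda_{g,m}(y_m-\widehat Y_{e,m,r})\big]. \tag{5}
$$

The deficit of direction $e$ at replicate $r$ is $d_{e,r}=1-\alpha E_{e,r}$.

## 5 Theoretical Analysis

The hypotheses and conclusions below are those of Gao et al. (2026, Assumption 1 and Theorem 1).

**Assumption 1.**

1. Given $\mathcal Q$, the panels $Z_r$ are i.i.d.
2. Given $\mathcal F_{r-1}$, the $M$ score arrays $(S^{(\ell)}_{i,r})_{i\in C_m,\,\ell\le L}$ are independent.
3. The partition, tested family, stakes, and mixture weights are determined by $\mathcal Q$, which is independent of the sequence of panels.
4. The predictions $\widehat Y_{e,m,r}$ take values in $[0,1]$ and are determined by $\mathcal F_{r-1}$.

**Theorem 1** (Gao et al., 2026). *Under Assumption 1, $(E_{e,r})_r$ is a nonnegative $(\mathcal F_r)$-supermartingale whenever $\Delta_e\le\tau$, and*

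$$
\mathbb P\big(\mathcal E_r\cap\mathcal N_0=\varnothing\text{ for every }r\le R\big)\ge1-\alpha. \tag{6}
$$

*On the event in (6), each reported edge $e$ has $\Delta_e>\tau$, each directed path of length $k\ge1$ from $a$ to $b$ has $\theta_a-\theta_b>k\tau$, and no reported graph has a directed cycle.*

The whole proof is in Appendix A.1. Table 1 compares it with the original proof and with the shortest route through the literature that we know.

| Task | Gao et al. (2026) | Route through cited results | This paper |
|---|---|---|---|
| Scalar bound | Two sign cases, an auxiliary function, and a power series | Monotonicity of $(\log(1+z)-z)/z^2$ (Fan et al.) | One integral, (8) |
| One replicate | A recentered lemma for each block, then a drift decomposition | The same, with the lemma from Howard et al. | One polynomial evaluated at two points, (10) |
| Many directions | True nulls split into three classes and counted | Equivalence with a closed test, then the closure principle (Hartog and Lei) | $d\le d^+$, (11) |
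| Many times | A stopping time, a stopped sum, and Markov's inequality | Ville's inequality | One monotone sequence, (12) |

*Table 1: Ingredients of the three proofs.*

Our proof uses block independence only to take the expectation of the polynomial (5). This gives two extensions.

**Corollary 1.** *Theorem 1 remains true under either or both of the following changes.*

*(a) Assumption 1(2) is replaced by the condition that, for all true nulls $e$, replicates $r$, and sets $I\subseteq\{1,\ldots,M\}$,*

$$
\mathbb E\Big[\prod_{m\in I}Y_{e,m,r}\Bigm|\mathcal F_{r-1}\Big]\le\prod_{m\in I}\mathbb E[Y_{e,m,r}\mid\mathcal F_{r-1}]. \tag{7}
$$

*(b) Each factor $F_{e,r}(\lambda_g)$ is replaced by $P_{e,r,g}(Y_{e,1,r},\ldots,Y_{e,M,r})$.*

*Moreover, change (b) never removes an edge from any $\mathcal E_r$.*

Appendix A.2 proves the corollary. Appendix A.3 shows that the factorization in the original proof can fail under (7), even as an upper bound. It also shows that Theorem 1 implies the inequality of Fan et al. for $-1<x\le1/2$, so on that range our one analytic estimate is forced by the statement.

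## 6 Conclusion

The validity of BB-EDGE follows from an integral, a polynomial that is affine in each block, and the average deficit of the true nulls. The same argument weakens the independence assumption and validates a procedure that reports at least the same edges.

**Limitation.** The simplification is one of proof: the underlying inequalities are classical, as credited in Section 2. We do not revisit the stake characterization or the power theorem of Gao et al., and we have not measured the practical gain from Corollary 1(b).

## Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Step 1: One integral.** For $0\le u<1$ and $x\ge-1$,

$$
ux-\log(1+ux)=x^2\int_0^u\frac{t\,dt}{1+tx}, \tag{8}
$$

since both sides vanish at $u=0$ and have the same derivative in $u$. The integral is nonnegative. It is largest at $x=-1$, where it equals $\psi_E(u)$ by (8). Hence

$$
\exp\{ux-\psi_E(u)x^2\}\le1+ux\le\exp(ux). \tag{9}
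$$

**Step 2: The supermartingale.** Fix $r$, $g$, and a direction $e$ with $\Delta_e\le\tau$. Abbreviate $P=P_{e,r,g}$, $Y_m=Y_{e,m,r}$, and $\nu_m=\mathbb E[Y_m\mid\mathcal F_{r-1}]\in[0,1]$. Then

$$
\begin{aligned}
\mathbb E[F_{e,r}(\lambda_g)\mid\mathcal F_{r-1}]
&\le\mathbb E[P(Y)\mid\mathcal F_{r-1}]=P(\nu)\\
&\le\exp\Big\{\frac{\lambda_g}{w_\star}\sum_mw_m(\nu_m-\mu_0)\Big\}
=\exp\Big\{\frac{\lambda_g(\Delta_e-\tau)}{2w_\star}\Big\}\le1.
\end{aligned} \tag{10}
$$

The steps are justified as follows.

- The first two inequalities are the two halves of (9), applied to each factor of (5) with $u=\lambda_{g,m}$. Take $x=Y_m-\widehat Y_{e,m,r}$ for the first and $x=\nu_m-\widehat Y_{e,m,r}$ for the second.
- The first equality holds because, given $\mathcal F_{r-1}$, the factors of $P(Y)$ are fixed affine functions of the independent variables $Y_m$.
- The second equality is the conditional expectation of (1). By Assumption 1(1) and (3), the weights are $\mathcal F_0$-measurable and the law of $Z_r$ given $\mathcal F_{r-1}$ is the law of $Z_1$.

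Multiply (10) by the nonnegative, $\mathcal F_{r-1}$-measurable quantity $\rho_g\prod_{s<r}F_{e,s}(\lambda_g)$ and sum over $g$. This gives $\mathbb E[E_{e,r}\mid\mathcal F_{r-1}]\le E_{e,r-1}$. The process is adapted, and $0<E_{e,r}\le\exp(rN)$ by (2) and (3). It is therefore a nonnegative supermartingale.

**Step 3: The error bound.** Let $D_r$ be the average of the deficits $d_{e,r}=1-\alpha E_{e,r}$ over the $\mathcal F_0$-measurable set $\mathcal N_0$, with $D_r=1$ if that set is empty. By Step 2, $(D_r)$ is a submartingale with $D_r\le1$ and $D_0\ge1-\alpha$.

If some $e\in\mathcal N_0$ is reported at replicate $r$, then

$$
\sum_{f\in\mathcal N_0}d_{f,r}\le d_{e,r}+\sum_{f\in\mathcal H}d_{f,r}^+\le0, \tag{11}
$$

where the second inequality is the rule (4) multiplied by $\alpha$.

Let $\Omega_r\in\mathcal F_r$ be the event that no true null is reported in replicates $1,\ldots,r$, with $\Omega_0$ the whole space. By (11), $D_r\le0$ on $\Omega_{r-1}\setminus\Omega_r$. This fact and the submartingale property give, in turn,

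$$
\mathbb E[D_r\mathbf 1_{\Omega_r}]\ge\mathbb E[D_r\mathbf 1_{\Omega_{r-1}}]\ge\mathbb E[D_{r-1}\mathbf 1_{\Omega_{r-1}}]. \tag{12}
$$

Therefore $\mathbb P(\Omega_r)\ge\mathbb E[D_r\mathbf 1_{\Omega_r}]\ge\mathbb E[D_0]\ge1-\alpha$. Taking $r=R$, or letting $r\to\infty$ if $R=\infty$, proves (6).

**Step 4: The graph.** On the event in (6), $\theta$ drops by more than $\tau$ along every reported edge. It thus drops by more than $k\tau\ge0$ along any path of length $k\ge1$, so no such path returns to its start. $\square$

### A.2 Proof of Corollary 1

For (a), write the bracket in (5) as $(1-\lambda_{g,m}\widehat Y_{e,m,r})+\lambda_{g,m}y_m$. Both coefficients are nonnegative. So $P$ is a combination of the monomials $\prod_{m\in I}y_m$ with nonnegative, $\mathcal F_{r-1}$-measurable coefficients. Condition (7) then gives $\mathbb E[P(Y)\mid\mathcal F_{r-1}]\le P(\nu)$, which suffices in (10). Assumption 1(2) was used nowhere else.

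For (b), the chain (10) already contains $\mathbb E[P(Y)\mid\mathcal F_{r-1}]\le1$, and (9) gives $0<P(Y)\le\exp(N)$. The rest of the proof is unchanged.

Finally, the bound $F_{e,r}(\lambda_g)\le P(Y)$ holds pointwise for every direction, null or not, so change (b) increases no deficit. An edge $e\in\mathcal H$ is reported exactly when $d_{e,r}+\sum_{f\in\mathcal H}d_{f,r}^+\le0$. This condition is preserved when deficits decrease. $\square$

### A.3 Two examples

Neither example is needed for the proofs above. In both, the blocks are single items and the replicates are i.i.d. An observation $Y\in[0,1]$ is realized by the scores $S^{(a)}=Y$ and $S^{(b)}=1-Y$.

**The original factorization can fail under (7).** Gao et al. use the identity $\mathbb E\prod_mQ_m=\prod_m\mathbb EQ_m$, conditionally on the past, where

$$
Q_m=\exp\{u_m(Y_m-\nu_m)-\psi_E(u_m)(Y_m-\widehat Y_m)^2\},\qquad u_m=\lambda_{g,m}.
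$$

Take $M=2$, $\tau=0$, $\widehat Y=(0,1)$, and $Y=(\xi,1-\xi)$ for a fair coin $\xi\in\{0,1\}$. The null and (7) both hold. With $u_1=u_2=u=0.9$, we have $\psi_E(u)>u$. Hence

$$
Q_1\propto\exp\{(u-\psi_E(u))\xi\}\qquad\text{and}\qquad Q_2\propto\exp\{-(u+\psi_E(u))\xi\}
$$

are both strictly decreasing in $\xi$, and so $\mathbb E[Q_1Q_2]>\mathbb EQ_1\,\mathbb EQ_2$.

**The theorem implies the scalar bound.** Fix $u\in[0,1)$ and $-1<x\le1/2$, and put $h(z)=\exp\{uz-\psi_E(u)z^2\}$. Take one block and the single stake $u$. Choose $\tau$ so that $\mu_0=\max(1/2,-x)$, and set $\widehat Y=\mu_0$.

For small $\varepsilon>0$, let $Y-\mu_0$ equal $x$ with probability $\varepsilon/(1+\varepsilon)$ and $-\varepsilon x$ otherwise. Then $Y\in[0,1]$ has mean $\mu_0$, so Theorem 1 gives

$$
\varepsilon h(x)+h(-\varepsilon x)\le1+\varepsilon.
$$

Since $h(0)=1$ and $h'(0)=u$, subtracting $1$, dividing by $\varepsilon$, and letting $\varepsilon\downarrow0$ yields $h(x)\le1+ux$.
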